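\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\zh}{\widehat z}
\newcommand{\Vh}{\widehat V}
\newcommand{\CDRO}{\texttt{Conformal-DRO}}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\Har}{Har}

\title{Beyond \CDRO: The Sharp Gain from Random Decisions\\ under Latent Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\CDRO{} \citep{zhang2026} certifies the expected cost of a decision under the unobserved law of the next instance, using one outcome from each past instance. This paper determines how much smaller a certificate with the same guarantee can be. We consider covariate-free problems with nonnegative costs and finitely many outcomes, and compare the large-sample value of optimally tuned \CDRO{} with the smallest mean certificate of any valid procedure. Over problems with at most $M$ decisions, the largest ratio is $(1+o(1))(1-M^{-\alpha})/(\alpha(1-\alpha))$ as $M\to\infty$, uniformly in the miscoverage level $\alpha$. The possible gain is therefore unbounded, and is about $\log M$ for small $\alpha$. It comes from choosing the decision at random. Over convex problems with $\alpha\le1/2$, the largest ratio is exactly $2$.
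\end{abstract}

\section{Introduction}

A planner often has to commit to a decision and also promise a bound on its expected cost. A buyer who splits an order among a few suppliers, for example, must budget for delivery failures. The failure probabilities may change from one order to the next, and each past order reveals a single outcome. A long history then identifies the average of these \emph{latent laws}, called the \emph{mixture law}, and leaves the next latent law unknown.

\citet{zhang2026} treat this problem by distributionally robust optimization (DRO). Their method, \CDRO, turns conformal prediction regions into a penalty with mean at most one, and keeps every law whose expected penalty is at most $1/\alpha$. By Markov's inequality, this ambiguity set contains the next latent law with probability at least $1-\alpha$. The robust value is then a certificate for the expected cost of the chosen decision.

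How much can this certificate be lowered? There is reason to expect very little. For a fixed decision, the smallest constant that is valid for every distribution of latent laws with a given mixture is the conditional value-at-risk (CVaR) of the cost. With a suitable score, \CDRO{} approaches the best such CVaR. Randomizing its radius, as \citet{zheng2026} do for latent-variable inference, lowers the mean value by a factor of at most about two.

This reasoning fails for random decisions. Each decision has its own worst distribution of latent laws, but one distribution need not be bad for many decisions at once. We show that, for covariate-free problems with nonnegative costs, finitely many outcomes and at most $M$ decisions, the largest factor by which a valid mean certificate can undercut optimally tuned \CDRO{} in large samples is
\begin{equation}\label{eq:main}
\Bigl(1+O\Bigl(\frac{\log\log M}{\log M}\Bigr)\Bigr)\,\frac{1-M^{-\alpha}}{\alpha(1-\alpha)},
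\qquad\text{uniformly in }\alpha\in(0,1).
\end{equation}
The factor is close to $\log M$ when $\alpha\log M$ is small and close to $1/(\alpha(1-\alpha))$ when it is large.

One strategy proves both halves of \eqref{eq:main}: draw a sample size $T$ with $\PP\{T=m\}\propto1/m$, and form the empirical distribution of $T$ independent draws. A planner who uses this distribution as a sparse allocation is protected against every latent law. An adversary who uses it as the latent law, after merging some rare outcomes, constrains every procedure. A classical random-walk identity evaluates both strategies, which is why the constants agree.

We establish three results in this setting. ($i$) For a cardinality-constrained linear problem, an explicit random decision has a finite-sample certificate that can be smaller than the \CDRO{} value by an arbitrarily large factor. ($ii$) A thinned version of this example and a lower bound for all procedures, at all sample sizes, give \eqref{eq:main}. They also show that, for a known mixture law, drawing the penalty from a well-chosen menu of size $M$ lowers the radius from $1/\alpha$ to about $1/(1-M^{-\alpha})$, and no further. ($iii$) For convex problems with $\alpha\le1/2$, the largest gain is exactly $2$, and certificates that converge to a constant gain nothing.

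\paragraph{Related Work}
The closest works are \citet{zhang2026} and \citet{zheng2026}. The latter apply the randomized Markov inequality of \citet{ramdas2026} to the same type of set, and optimize the score and levels for the size of the set. We compare with all valid procedures, and the criterion is the cost certificate. The CVaR bound for the quantiles of a conditional mean goes back to \citet{blackwell1963} and \citet{meilijson1979}. Where our procedures use data, they use the normalization of conformal $e$-prediction \citep{vovk2025}.

\citet{delage2019} and \citet{delage2022} show that random decisions can help in nonconvex DRO. They fix the ambiguity set and evaluate the risk of the whole lottery. Here the set is free, and the certificate must cover the decision actually drawn. Choosing latent laws with a prescribed average is also the sender's problem in Bayesian persuasion \citep{kamenica2011}, and facing a random decision resembles persuading many receivers with one public signal. \citet{dughmi2017} and \citet{candogan2023} bound the sender's loss of payoff from public signals. We hold the failure probability fixed and ask how far the threshold moves.

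Our tools are classical. The random-walk identity is due to \citet{andersen1954}; see also \citet{spitzer1956}. Sparsifying by sampling is Maurey's empirical method \citep{pisier1981}, and thinning a random strategy to a short list follows \citet{newman1991}. The uniform mixing in the convex lower bound is in the spirit of \citet{bell1980}.

\section{Problem Setup}

A \emph{problem} consists of a finite outcome space $\Y$, a mixture law $P$ with full support on $\Y$, a compact metric decision set $\Z$, and a cost $c:\Z\times\Y\to[0,\infty)$ that is continuous in $z$. We write $c(z,\Q)=\int c(z,y)\,\Q(\mathrm dy)$. There are no covariates, and logarithms are natural. The sampling model is that of \citet{zhang2026}.

\begin{assumption}[Exchangeability]\label{ass}
The random laws $\Q_1,\dots,\Q_{n+1}$ on $\Y$ are exchangeable, and given all of them, $(Y_1,\dots,Y_{n+1})$ has law $\Q_1\otimes\dots\otimes\Q_{n+1}$.
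\end{assumption}

A \emph{procedure} maps $Y_1,\dots,Y_n$ and an independent random seed to a decision $\zh\in\Z$ and a certificate $\Vh\ge0$. It is \emph{valid} at level $\alpha\in(0,1)$ if
\begin{equation}\label{eq:valid}
\PP\{c(\zh,\Q_{n+1})>\Vh\}\le\alpha
\quad\text{in every model satisfying Assumption~\ref{ass}.}
\end{equation}
This is the guarantee in Corollary~1 of \citet{zhang2026}, with the probability also taken over the seed. Working with certificates does not give up coverage of the law. Under \eqref{eq:valid}, the moment set $\{\Q:c(\zh,\Q)\le\Vh\}$ contains $\Q_{n+1}$ with probability at least $1-\alpha$, and its robust value is at most $\Vh$.

The best achievable certificate is
\[
V^\star_\alpha(P)=\inf\E\Vh,
\]
where the infimum runs over all sample sizes and valid procedures, and the mean is computed with $Y_1,\dots,Y_n$ i.i.d.\ from $P$. A procedure may be tailored to $P$, but it must satisfy \eqref{eq:valid} whatever the true mixture law is.

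We compare $V^\star_\alpha(P)$ with \CDRO. Given a score, let $\mathcal C_\gamma$ be the set of outcomes whose score is at most the $\lceil(n+1)(1-\gamma)\rceil$-th smallest calibration score, with $\mathcal C_\gamma=\Y$ if this rank exceeds $n$. For a probability measure $\nu$ on $(0,\alpha)$, the \CDRO{} penalty and value are
\[
h_\nu(y)=\int\frac{\one\{y\notin\mathcal C_\gamma\}}{\gamma}\,\nu(\mathrm d\gamma),
\qquad
\Vh^{\rm C}_n=\min_{z\in\Z}\,\sup\Bigl\{c(z,\Q):\int h_\nu\,\mathrm d\Q\le\frac1\alpha\Bigr\}.
\]
Recall \citep{rockafellar2002} that
\[
\CVaR^P_\alpha(f)=\min_{t}\Bigl\{t+\frac1\alpha\int(f-t)_+\,\mathrm dP\Bigr\}
=\max_{\Q\le P/\alpha}\int f\,\mathrm d\Q .
\]
Equivalently, $\alpha\CVaR^P_\alpha(f)$ is the largest value of $\E[f(Y)\one_A]$ over events $A$ of probability $\alpha$, where $Y\sim P$ is defined on an atomless space. For $f\ge0$ this quantity is nondecreasing in $\alpha$, and
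\begin{equation}\label{eq:cvar}
\alpha\CVaR^P_\alpha(f)\le\int f\,\mathrm dP,\qquad\text{with equality if }P\{f>0\}\le\alpha .
\end{equation}
Define
\[
R_\alpha(P)=\min_{z\in\Z}\CVaR^P_\alpha\bigl(c(z,\cdot)\bigr).
\]

\begin{proposition}[Value of optimally tuned \CDRO]\label{prop:bench}
Let the data be i.i.d.\ from $P$, with empirical law $\widehat P_n$.
\begin{enumerate}
\item[(i)] For every score and every $\nu$, $\Vh^{\rm C}_n\ge R_\alpha(\widehat P_n)$. Moreover, $R_\alpha(\widehat P_n)\to R_\alpha(P)$ almost surely.
\item[(ii)] For each $\eta>0$, some score and finitely supported $\nu$ give $\limsup_n\Vh^{\rm C}_n\le R_\alpha(P)+\eta$ almost surely.
\item[(iii)] If the radius is replaced by $U/\alpha$, with $U$ an independent uniform variable on $[0,1]$, the value averaged over $U$ is at least $\frac12(1-\alpha^2)R_\alpha(\widehat P_n)$.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:bench} for the proof.

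Thus $R_\alpha(P)$ is what \CDRO{} achieves with the best score, the best aggregation rule and unlimited data. The room for improvement is measured by
\[
\Lambda(M,\alpha)=\sup\Bigl\{\frac{R_\alpha(P)}{V^\star_\alpha(P)}:\ \text{problems with }|\Z|\le M\text{ and }R_\alpha(P)>0\Bigr\}.
\]
Throughout, $\ell=\log M$ and $\varepsilon_M=(\log\ell)/\ell$. The constants $C$ and $M_0$, and those in $O(\cdot)$, are absolute, and $C$ may change from line to line.

\section{Valid Certificates from Random Decisions}

\subsection{Preliminaries: Harmonic Sample Sizes}

Let $H_k=\sum_{m=1}^k1/m$, and write $T\sim\Har(k)$ if $\PP\{T=m\}=1/(mH_k)$ for $m=1,\dots,k$. The following consequence of fluctuation theory is used in both directions.

\begin{lemma}[Harmonic tail sum]\label{lem:walk}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ and nonnegative, with mean $\mu<v$, and let $S_m=\xi_1+\dots+\xi_m$. Then
\[
\log\frac{v}{v-\mu}+\log\PP\{\xi_1=0\}
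\ \le\ \sum_{m\ge1}\frac1m\,\PP\{S_m>mv\}\ \le\ \log\frac{v}{v-\mu}.
\]
\end{lemma}
See Appendix~\ref{app:walk} for the proof.

In particular, for an independent $T\sim\Har(k)$,
\begin{equation}\label{eq:markov}
\PP\Bigl\{\frac{S_T}{T}>v\Bigr\}\le\frac{-\log(1-\mu/v)}{H_k}.
\end{equation}
When $\mu/v$ is small, this improves Markov's inequality by a factor of about $H_k$, with no assumption beyond the mean.

\subsection{A Sparse Allocation Problem}

Suppose that one of $d$ suppliers fails, and the buyer may use at most $k$ of them. With $\Delta_d$ the probability simplex, let
\begin{equation}\label{eq:example}
\Y=[d]=\{1,\dots,d\},\qquad
\Z=\{z\in\Delta_d:\|z\|_0\le k\},\qquad
c(z,y)=d\,z_y,
\end{equation}
and let $P$ be uniform. The \emph{harmonic allocation} draws $T\sim\Har(k)$ and independent uniform indices $J_1,J_2,\dots$ in $[d]$, and sets $\zh_y=T^{-1}\#\{i\le T:J_i=y\}$.

\begin{theorem}[Finite-sample certificate]\label{thm:example}
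If $1\le k\le\alpha d$, problem \eqref{eq:example} has $R_\alpha(P)=1/\alpha$, while the harmonic allocation is valid with the constant certificate
\[
\Vh=\frac1{1-e^{-\alpha H_k}}.
\]
In fact, $\PP\{c(\zh,\Q)>\Vh\}\le\alpha$ for every fixed law $\Q$.
\end{theorem}
See Appendix~\ref{app:example} for the proof.

Randomizing the number of suppliers matters. If the buyer always made $m$ draws, a law spread evenly over slightly fewer than $d/(mv)$ suppliers would push the cost above $v$ as soon as one draw hit its support. Such a law is tuned to $m$, and Lemma~\ref{lem:walk} says that no law is tuned to many scales of $m$ at once. Table~\ref{tab} shows that the gain is substantial at moderate sizes.

\begin{table}[h]
\centering
\caption{Certificates for problem \eqref{eq:example} with $k=100$ and $d=100/\alpha$, computed from Proposition~\ref{prop:bench} and Theorem~\ref{thm:example}. The first two rows are large-sample values.}\label{tab}
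\smallskip
\begin{tabular}{lccc}
\toprule
Method & $\alpha=0.2$ & $\alpha=0.05$ & $\alpha=0.01$\\
\midrule
\CDRO, best score and $\nu$ & $5$ & $20$ & $100$\\
With randomized radius (mean) & $\ge2.40$ & $\ge9.97$ & $\ge49.99$\\
Harmonic allocation & $1.55$ & $4.38$ & $19.78$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Reducing the Number of Decisions}

The harmonic allocation uses exponentially many decisions in $k$. A list of only $d\cdot\mathrm{polylog}(d)$ of them retains almost all of its protection.

\begin{theorem}[Gain with $M$ decisions]\label{thm:upper}
For every $M\ge M_0$ and $\alpha\in(0,1)$, there is a problem with $|\Z|\le M$, $|\Y|\le M$ and $R_\alpha(P)>0$ for which:
\begin{enumerate}
\item[(i)] some sequence of valid procedures has certificates that converge in probability, under $P$, to a constant at most $(1+C\varepsilon_M)\,\alpha R_\alpha(P)/(1-M^{-\alpha})$;
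\item[(ii)] $V^\star_\alpha(P)\le(1+C\varepsilon_M)\,\alpha(1-\alpha)R_\alpha(P)/(1-M^{-\alpha})$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:upper} for the proof.

The extra factor $1-\alpha$ in (ii) comes from reporting a zero certificate with probability up to $\alpha$. It is needed for the exact optimum in mean, but part (i) carries the operational gain.

\section{Limits on All Valid Procedures}

\subsection{A Matching Lower Bound}

Let $\Q$ be any random law with $\E\Q=P$, and take $\Q_1,\dots,\Q_{n+1}$ to be i.i.d.\ copies of it. The data are then i.i.d.\ from $P$ and independent of $\Q_{n+1}$. Hence the output of a valid procedure on data from $P$ satisfies
\begin{equation}\label{eq:star}
\PP\{c(\zh,\Q)>\Vh\}\le\alpha
\quad\text{for every random law $\Q$ with $\E\Q=P$, independent of $(\zh,\Vh)$.}
\end{equation}
Our lower bounds use only \eqref{eq:star}, so they also apply to a planner who knows $P$.

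\begin{theorem}[Lower bound]\label{thm:lower}
Let $M\ge M_0$ and $\alpha\in(0,1)$. Consider a problem with $\min\{|\Z|,|\Y|\}\le M$ and $\mu=\alpha R_\alpha(P)>0$. Every random pair $(\zh,\Vh)$ satisfying \eqref{eq:star} obeys
\[
\PP\{\Vh\ge\mu\}\ge1-\alpha
\qquad\text{and}\qquad
\E\bigl[\Vh\bigm|\Vh\ge\mu\bigr]\ge\frac{(1-C\varepsilon_M)\,\mu}{1-M^{-\alpha}}.
\]
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

The adversary first merges the outcomes at which some decision has an extremely large cost. This is the only step that uses the size of the problem, and it leaves costs that range over about $\log M$ relevant scales. An empirical distribution with a harmonic sample size then attacks all of these scales together.

\subsection{The Sharp Factor and the Smallest Radius}

\begin{theorem}[Sharp improvement factor]\label{thm:main}
Uniformly in $\alpha\in(0,1)$ and $M\ge M_0$,
\[
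\Lambda(M,\alpha)=\bigl(1+O(\varepsilon_M)\bigr)\frac{1-M^{-\alpha}}{\alpha(1-\alpha)}.
\]
If $V^\star_\alpha(P)$ is replaced by the infimum of the constant limits in probability of valid certificates, the factor is $(1+O(\varepsilon_M))(1-M^{-\alpha})/\alpha$. Both statements remain true when $M$ bounds the number of outcomes instead of the number of decisions.
\end{theorem}

The result can also be read in terms of the radius. A population conformal penalty with exact levels in $(0,\alpha)$ has mean one and vanishes outside a set of probability at most $\alpha$. Define a \emph{menu} to be a list $h_1,\dots,h_M\ge0$ with $\int h_j\,\mathrm dP=1$ and $P\{h_j>0\}\le\alpha$, together with a random index $I$. Call a radius $r$ \emph{admissible} if $\PP\{\int h_I\,\mathrm d\Q>r\}\le\alpha$ for every random law $\Q$ that has mean $P$ and is independent of $I$.

\begin{corollary}[Radius under a random geometry]\label{cor:radius}
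For $M\ge M_0$, the infimum of the admissible radii, over all finite $(\Y,P)$ and all menus of size $M$, is $(1+O(\varepsilon_M))/(1-M^{-\alpha})$.
\end{corollary}
Both results are proved in Appendix~\ref{app:main}.

For a single penalty, the smallest admissible radius is $1/\alpha$, by Markov's inequality and Theorem~\ref{thm:convex}(i) below. So $1/\alpha$ is the correct radius for a geometry fixed in advance. For a well-chosen random geometry, the radius tends to $1$ as $M\to\infty$, at every fixed coverage level.

\subsection{Convex Problems}

\begin{theorem}[Convex problems]\label{thm:convex}
Let $\Z$ be a compact convex subset of a Euclidean space, and let $c(\cdot,y)$ be convex for every $y$. Every pair $(\zh,\Vh)$ satisfying \eqref{eq:star} obeys:
\begin{enumerate}
\item[(i)] $\PP\{\Vh<uR_\alpha(P)\}\le u$ for all $u\in[\alpha,1]$;
\item[(ii)] $\E\Vh\ge R_\alpha(P)/2$ if $\alpha\le1/2$.
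\end{enumerate}
For each $\alpha\le1/2$, some problem with a single decision has $V^\star_\alpha(P)=R_\alpha(P)/2>0$.
\end{theorem}
See Appendix~\ref{app:convex} for the proof.

By (i), valid certificates for a convex problem cannot converge in probability to a constant below $R_\alpha(P)$. In that sense, optimally tuned \CDRO{} is asymptotically optimal for convex problems. The theorem also applies to a procedure that commits to one decision in advance, since a singleton is convex. For $\alpha\le1/2$, a gain above $2$ therefore needs both a nonconvex problem and a decision that is not fixed in advance.

\section{Conclusion}

For covariate-free problems with nonnegative costs and finitely many outcomes, we have determined the worst-case slack in the \CDRO{} certificate. It is a factor of $2$ for convex problems with $\alpha\le1/2$, and asymptotically $(1-M^{-\alpha})/(\alpha(1-\alpha))$ for problems with $M$ decisions. The gain relies on a guarantee that averages over the planner's random seed, as the original guarantee averages over the calibration sample. Our factor is a worst case over problems. Computing $V^\star_\alpha(P)$ for a given nonconvex problem, and allocating miscoverage across contexts, remain to be studied.

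\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

\begin{proof}
(i) The number of calibration points outside $\mathcal C_\gamma$ is at most $\max\{0,\,n-(n+1)(1-\gamma)\}\le n\gamma$. Hence $\int h_\nu\,\mathrm d\widehat P_n\le1$, and the ambiguity set contains every $\Q\le\widehat P_n/\alpha$. This gives $\Vh^{\rm C}_n\ge R_\alpha(\widehat P_n)$. In the minimization formula for CVaR we may restrict $t$ to $[0,\|c\|_\infty]$, so
\[
|R_\alpha(\widehat P_n)-R_\alpha(P)|\le\|c\|_\infty\|\widehat P_n-P\|_1/\alpha\to0\quad\text{almost surely.}
\]
The argument also covers Algorithm~1 of \citet{zhang2026}. That algorithm turns a raw penalty $h\ge0$ into a penalty at most $(n+1)h/(h+n\int h\,\mathrm d\widehat P_n)$, with $0/0=0$, whose empirical mean is at most one by Jensen's inequality.

(ii) Let $z^\star$ attain $R_\alpha(P)$, and use the score $f=c(z^\star,\cdot)$. Let $f_0>f_1>\cdots$ be its distinct values, let $p_j=P\{f>f_j\}$, and let $K$ be the last index with $p_K<\alpha$. Then
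\[
R_\alpha(P)=f_K+\frac1\alpha\sum_{j=1}^K(f_{j-1}-f_j)p_j .
\]
If $K=0$, every $\nu$ gives a value at most $f_0=R_\alpha(P)$. Otherwise, choose $\gamma_j\in(p_j,\alpha)$ for $1\le j\le K$, put $\lambda=\sum_j(f_{j-1}-f_j)\gamma_j$, and let $\nu=\lambda^{-1}\sum_j(f_{j-1}-f_j)\gamma_j\,\delta_{\gamma_j}$. By the strong law, $\mathcal C_{\gamma_j}\subseteq\{f\le f_j\}$ for all $j$ and all large $n$. Then
\[
f\le f_K+\sum_{j=1}^K(f_{j-1}-f_j)\one\{f>f_j\}\le f_K+\lambda h_\nu,
\]
so $\Vh^{\rm C}_n\le f_K+\lambda/\alpha$. Taking each $\gamma_j$ close to $p_j$ proves the claim.

(iii) If $U\ge\alpha$, the argument of (i) bounds the value below by $R_{\alpha/U}(\widehat P_n)$. Since $\beta R_\beta$ is nondecreasing in $\beta$, this is at least $UR_\alpha(\widehat P_n)$. For $U<\alpha$ we use the lower bound $0$. Finally, $\int_\alpha^1u\,\mathrm du=(1-\alpha^2)/2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:walk}}\label{app:walk}

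\begin{proof}
We use the Sparre Andersen identity \citep[Section~XII.7]{feller1971}: for every real random walk $(W_m)$ with i.i.d.\ steps and $W_0=0$, and every $0\le r<1$,
\[
1+\sum_{m\ge1}r^m\,\PP\{W_1>0,\dots,W_m>0\}=\exp\Bigl(\sum_{m\ge1}\frac{r^m}{m}\PP\{W_m>0\}\Bigr).
\]
Take $W_m=S_m-mv$ and $\sigma=\inf\{m\ge1:W_m\le0\}$. The left side is $\sum_{m\ge0}r^m\PP\{\sigma>m\}$. Letting $r\uparrow1$ gives, by monotone convergence,
\[
\sum_{m\ge1}\frac1m\PP\{S_m>mv\}=\log\E\sigma .
\]
The walk is nonnegative before $\sigma$ and its steps are at least $-v$, so $W_{\sigma\wedge m}\ge-v$. Wald's identity gives $(v-\mu)\E[\sigma\wedge m]\le v$, and hence $\E\sigma\le v/(v-\mu)$.

Because $\E\sigma<\infty$, Wald's identity also applies at $\sigma$. We always have $-W_\sigma\ge0$, and $-W_\sigma=v$ when $\xi_1=0$. Therefore $(v-\mu)\E\sigma=\E[-W_\sigma]\ge v\,\PP\{\xi_1=0\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

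\begin{proof}
Every cost $c(z,\cdot)$ has mean one under $P$ and is positive with probability at most $k/d\le\alpha$. By \eqref{eq:cvar}, $R_\alpha(P)=1/\alpha$.

The harmonic allocation is feasible because $T\le k$. Let $q\in\mathbb R^d_+$ have total mass $|q|\le1$. Then $d\langle\zh,q\rangle=T^{-1}\sum_{i\le T}d\,q_{J_i}$, and the variables $d\,q_{J_i}$ are i.i.d.\ and nonnegative with mean $|q|$. For $v>1$, inequality \eqref{eq:markov} and the convexity of $s\mapsto-\log(1-s/v)$, which vanishes at $0$, give
\begin{equation}\label{eq:alloc}
\PP\{d\langle\zh,q\rangle>v\}\le\frac{-\log(1-|q|/v)}{H_k}\le|q|\,\frac{-\log(1-1/v)}{H_k}.
\end{equation}
For $q=\Q$ and $v=1/(1-e^{-\alpha H_k})$, the right side equals $\alpha$. Since $\zh$ is independent of $\Q_{n+1}$, \eqref{eq:valid} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first record the conformal $e$-value bound for an indicator. Fix $A\subseteq\Y$, and let $N_A=\#\{i\le n:Y_i\in A\}$. Under Assumption~\ref{ass},
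\begin{equation}\label{eq:evalue}
\E\Bigl[\frac{(n+1)\Q_{n+1}(A)}{1+N_A}\Bigr]
=\E\Bigl[\frac{(n+1)\one\{Y_{n+1}\in A\}}{\max\{1,\#\{i\le n+1:Y_i\in A\}\}}\Bigr]\le1 .
\end{equation}
The equality follows by conditioning on the latent laws and $Y_1,\dots,Y_n$. The inequality follows from the exchangeability of the outcomes.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
d=\lfloor M/\ell^7\rfloor,\qquad k=\lfloor d/\ell^2\rfloor,\qquad\delta=1/\ell,\qquad
\beta=\max\{\ell^{-2},\min\{\alpha,\varepsilon_M\}\},
\]
\[
\rho=\frac1{1-\exp(-\beta H_k/(1+\delta))},\qquad v_\beta=\rho+\delta .
\]
Take $M_0$ so large that $k\ge1$ and $\ell\ge7$ for $M\ge M_0$. Since $H_k\ge\log k\ge\ell-9\log\ell-O(1)$, we have $H_k/(1+\delta)\ge(1-C\varepsilon_M)\ell$. Also, $1-e^{-\theta x}\ge\theta(1-e^{-x})$ for $\theta\in[0,1]$ and $x\ge0$. Hence
\begin{equation}\label{eq:vbeta}
v_\beta\le(1+\delta)\rho\le\frac{1+C\varepsilon_M}{1-M^{-\beta}}.
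\end{equation}

\paragraph{Step 1: A short list of allocations.}
We claim that there are $k$-sparse vectors $z^1,\dots,z^M\in\Delta_d$, possibly with repeats, such that
\begin{equation}\label{eq:list}
\frac1M\#\{i:d\langle z^i,q\rangle>v_\beta\}\le\beta|q|
\qquad\text{for all }q\in\mathbb R^d_+\text{ with }|q|\le1 .
\end{equation}
Draw $z^1,\dots,z^M$ as independent harmonic allocations. Call $q$ a grid point if its coordinates are nonnegative multiples of $\delta/d$ and $|q|\le1$. For each $j\ge1$, at most $d^j$ grid points have $|q|=j\delta/d$. For such a point, the count $X_q=\#\{i:d\langle z^i,q\rangle>\rho\}$ is binomial. By \eqref{eq:alloc}, its mean is at most $b=M\beta|q|/(1+\delta)$. The Chernoff bound gives
\[
\PP\{X_q>M\beta|q|\}=\PP\{X_q>(1+\delta)b\}\le e^{-\delta^2b/3}
\le\exp\Bigl(-\frac{\delta^3\beta Mj}{6d}\Bigr)\le e^{-j\ell^2/6}.
\]
Since $d\le e^\ell$ and $\ell\ge7$, we have $\sum_{j\ge1}d^je^{-j\ell^2/6}\le\sum_{j\ge1}e^{-j}<1$. So some realization has $X_q\le M\beta|q|$ at every grid point, the case $q=0$ being trivial. Fix this realization.

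For a general $q$, round each coordinate down to obtain a grid point $q'$. Because $z^i\in\Delta_d$, we have $d\langle z^i,q\rangle\le d\langle z^i,q'\rangle+\delta$. The count in \eqref{eq:list} is therefore at most $X_{q'}\le M\beta|q|$, which proves the claim.

From now on, $\Z=\{z^1,\dots,z^M\}$, $c(z,y)=d\,z_y$ for $y\in[d]$, and $\zh=z^I$ with $I$ uniform on $[M]$.

\paragraph{Step 2: The case $\alpha\ge\ell^{-2}$.}
Let $P$ be uniform on $\Y=[d]$. Since $k/d\le\alpha$, \eqref{eq:cvar} gives $\alpha R_\alpha(P)=1$. By \eqref{eq:list}, the constant certificate $v_\beta$ fails with probability at most $\beta\le\alpha$ for every latent law. Here either $\beta=\alpha$ or $M^{-\beta}=1/\ell$, so $1-M^{-\beta}\ge(1-1/\ell)(1-M^{-\alpha})$. Together with \eqref{eq:vbeta}, this gives
\begin{equation}\label{eq:goal}
v_\beta\le(1+C\varepsilon_M)\frac{\alpha R_\alpha(P)}{1-M^{-\alpha}},
\end{equation}
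which proves (i).

For (ii), use an independent coin to report $v_\beta$ with probability $\theta=(1-\alpha)/(1-\beta)$, and $0$ otherwise. The certificate holds with probability at least $\theta(1-\beta)=1-\alpha$. Its mean is $\theta v_\beta$, and $1/(1-\beta)=1+O(\varepsilon_M)$.

\paragraph{Step 3: The case $\alpha<\ell^{-2}$.}
Now $\beta=\ell^{-2}$. Put $a=\alpha/\beta<1$ and $\Y=\{0\}\cup[d]$, with $c(z,0)=0$ and $P(y)=a/d$ for $y\in[d]$. Each cost has mean $a$ and is positive with probability at most $ak/d\le\alpha$, so $\alpha R_\alpha(P)=a$. Moreover,
\[
\frac{1-M^{-\beta}}{\beta}=\ell^2(1-e^{-1/\ell})\ge\Bigl(1-\frac1\ell\Bigr)\ell\ge\Bigl(1-\frac1\ell\Bigr)\frac{1-M^{-\alpha}}{\alpha}.
\]
Hence \eqref{eq:vbeta} again gives \eqref{eq:goal}.

Independently of $I$, report $v_\beta$ with probability
\[
\theta_n=\min\Bigl\{1,\frac{a(n+1)}{1+N_{[d]}}\Bigr\},
\]
and otherwise report $d$, which bounds all costs. In any model satisfying Assumption~\ref{ass}, \eqref{eq:list} and \eqref{eq:evalue} give
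\[
\PP\{c(\zh,\Q_{n+1})>\Vh\}\le\beta\,\E\bigl[\theta_n\Q_{n+1}([d])\bigr]\le\beta a=\alpha .
\]
So the procedure is valid for every $n$. Under $P$, $\theta_n\to1$ almost surely, and $\Vh\to v_\beta$ in probability and in mean. This proves (i). Since $1-\alpha\ge1-\ell^{-2}$, it also proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Rescale the costs and the certificate so that $\mu=1$. By \eqref{eq:cvar}, $c(z,P)\ge1$ for every $z$. Applying \eqref{eq:star} with the nonrandom law $\Q=P$ gives $\PP\{\Vh<1\}\le\alpha$, which is the first claim.

Let $\bar v=\E[\Vh\mid\Vh\ge1]$, which we may assume is finite. If $\alpha>1/4$, then $\bar v(1-M^{-\alpha})\ge1-M^{-1/4}$ and the second claim follows. Assume from now on that $\alpha\le1/4$.

\paragraph{Step 1: Merging the extreme outcomes.}
Let $Y\sim P$ be defined on an atomless probability space. For each $z$, put $\mu_z=\alpha\CVaR^P_\alpha(c(z,\cdot))\ge1$, and choose an event $A_z$ of probability $\alpha$ with $\E[c(z,Y)\one_{A_z}]=\mu_z$. Define
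\[
L_z=c(z,Y)\one_{A_z}/\mu_z,\qquad\text{so that}\qquad 0\le L_z\le c(z,Y),\quad\E L_z=1 .
\]
There is an event $B$ of probability at most $\alpha$, the same for all $z$, outside which every $L_z$ is at most $M/\alpha$:
\begin{itemize}
\item If $|\Z|\le M$, take $B=\bigcup_z\{L_z>M/\alpha\}$ and use Markov's inequality.
\item If $|\Y|\le M$, let $B$ be the event that $Y$ is an outcome of mass less than $\alpha/M$. For any other outcome $y$, some event of probability $\alpha$ meets $\{Y=y\}$ with probability at least $\alpha/M$. Thus $\mu_z\ge c(z,y)\alpha/M$, as required.
\end{itemize}
Enlarge $B$ to have probability exactly $\alpha$.

Let the random law $G$ equal $\delta_Y$ outside $B$, and equal the conditional law of $Y$ given $B$ on $B$. Then $\E G=P$. The variable $\xi_z=L_z\one_{B^c}+\E[L_z\mid B]\one_B$ satisfies
\begin{equation}\label{eq:xi}
0\le\xi_z\le c(z,G),\qquad\E\xi_z=1,\qquad\xi_z\le M/\alpha,\qquad\PP\{\xi_z=0\}\ge1-2\alpha .
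\end{equation}
The third property uses $\E[L_z\mid B]\le1/\alpha$. The fourth holds because $\xi_z$ vanishes outside $A_z\cup B$. In particular, $\operatorname{Var}\xi_z\le M/\alpha$.

\paragraph{Step 2: One random law against all decisions.}
Set $N=\lceil M\ell^4\rceil$ and $\kappa=1/(\alpha\ell^2)$. Take independent copies of the construction in Step~1, giving laws $G_1,G_2,\dots$, and an independent $T\sim\Har(N)$. Define
\[
\Q=\frac1T\sum_{i=1}^TG_i .
\]
This random law has mean $P$ and does not depend on $z$.

Fix $z$ and $v\ge1$, and let $S_m$ be the sum of the first $m$ copies of $\xi_z$. By \eqref{eq:xi}, $c(z,\Q)\ge S_T/T$. Chebyshev's inequality gives
\[
\sum_{m>N}\frac1m\PP\{S_m>m(v+\kappa)\}\le\sum_{m>N}\frac{M}{\alpha\kappa^2m^2}\le\frac{M}{\alpha\kappa^2N}\le\alpha .
\]
Write $g(x)=\log\frac{x}{x-1}$ for $x>1$. The lower bound in Lemma~\ref{lem:walk} now yields
\begin{equation}\label{eq:attack}
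H_N\,\PP\{c(z,\Q)>v\}\ge\sum_{m\le N}\frac1m\PP\{S_m>m(v+\kappa)\}
\ge g(v+\kappa)+\log(1-2\alpha)-\alpha\ge g(v+\kappa)-4\alpha ,
\end{equation}
where the last step uses $-\log(1-2\alpha)\le3\alpha$ for $\alpha\le1/4$.

\paragraph{Step 3: Averaging over the procedure.}
Take $\Q$ independent of $(\zh,\Vh)$, and apply \eqref{eq:attack} conditionally on $(\zh,\Vh)$ on the event $\{\Vh\ge1\}$. By \eqref{eq:star},
\[
\alpha H_N\ge\PP\{\Vh\ge1\}\;\E\bigl[g(\Vh+\kappa)-4\alpha\bigm|\Vh\ge1\bigr].
\]
The function $g$ is convex and $\PP\{\Vh\ge1\}\ge1-\alpha$. Jensen's inequality therefore gives $g(\bar v+\kappa)\le\alpha\ell'$, where $\ell'=H_N/(1-\alpha)+4$. Equivalently,
\begin{equation}\label{eq:explicit}
\bar v\ge\frac1{1-e^{-\alpha\ell'}}-\frac1{\alpha\ell^2}.
\end{equation}

\paragraph{Step 4: Uniformity in $\alpha$.}
Put $\tau=\alpha\ell$. Since $\ell\le H_N\le\ell+4\log\ell+2$, we can write $\ell'=(1+\eta)\ell$ with $0\le\eta\le C(\tau/\ell+\varepsilon_M)$. By concavity,
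\[
1-e^{-\tau(1+\eta)}\le(1-e^{-\tau})\Bigl(1+\frac{\eta\tau}{e^\tau-1}\Bigr)\le(1-e^{-\tau})(1+C\varepsilon_M),
\]
because $\tau/(e^\tau-1)$ and $\tau^2/(e^\tau-1)$ are bounded on $(0,\infty)$. Also, $(1-e^{-\tau})/(\alpha\ell^2)\le1/\ell$. Multiplying \eqref{eq:explicit} by $1-e^{-\tau}=1-M^{-\alpha}$ gives $\bar v(1-M^{-\alpha})\ge1-C\varepsilon_M$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:radius}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider a problem with $\min\{|\Z|,|\Y|\}\le M$. Since $\Vh\ge0$, Theorem~\ref{thm:lower} shows that every valid procedure has
\[
\E\Vh\ge\PP\{\Vh\ge\mu\}\,\E[\Vh\mid\Vh\ge\mu]\ge(1-C\varepsilon_M)\frac{\alpha(1-\alpha)R_\alpha(P)}{1-M^{-\alpha}}.
\]
Theorem~\ref{thm:upper}(ii) gives a matching problem with both $|\Z|\le M$ and $|\Y|\le M$.

Now suppose that valid certificates $\Vh_j$ converge in probability to a constant $v$. Truncating them at $\|c\|_\infty$ preserves validity and does not raise the limit, so assume that they are bounded. Since $\PP\{\Vh_j\ge\mu\}\ge1-\alpha$, we have $\E[\Vh_j\mid\Vh_j\ge\mu]\to v$. Theorem~\ref{thm:lower} gives $v\ge(1-C\varepsilon_M)\alpha R_\alpha(P)/(1-M^{-\alpha})$, which matches Theorem~\ref{thm:upper}(i).
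\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Given a menu, let $\Z=[M]$ and $c(j,y)=h_j(y)$. By \eqref{eq:cvar}, $\alpha R_\alpha(P)=1$. A radius $r$ is admissible exactly when $(I,r)$ satisfies \eqref{eq:star}, so Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, use the problem of Appendix~\ref{app:upper}, and let $a=P([d])=\alpha R_\alpha(P)$. The penalties $h_i=c(z^i,\cdot)/a$, with a uniform index $I$, form a menu. If $\E\Q=P$, then \eqref{eq:list} gives
\[
\PP\Bigl\{\int h_I\,\mathrm d\Q>v_\beta/a\Bigr\}\le\beta\,\E\Q([d])=\beta a\le\alpha .
\]
So $v_\beta/a$ is admissible, and \eqref{eq:goal} bounds it as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
Write $R=R_\alpha(P)$, and assume $R>0$, since otherwise (i) and (ii) are trivial.

\paragraph{Step 1: Lower bounds.}
The function $c(z,\Q)$ is continuous, convex in $z$ and affine in $\Q$, and the sets $\Z$ and $\{\Q:\Q\le P/\alpha\}$ are compact and convex. By the minimax theorem, some law $\Q^\star\le P/\alpha$ satisfies $c(z,\Q^\star)\ge R$ for all $z$. Let $\Q'=(P-\alpha\Q^\star)/(1-\alpha)$, which is also a probability law.

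Let $W\in[0,1]$ have mean $\alpha$ and be independent of $(\zh,\Vh)$. The random law $\Q=W\Q^\star+(1-W)\Q'$ has mean $P$, and $c(z,\Q)\ge WR$ for all $z$. By \eqref{eq:star},
\[
\PP\{WR>\Vh\}\le\alpha .
\]
For (i), let $W$ equal $u$ with probability $\alpha/u$, and $0$ otherwise. For (ii), let $W$ be uniform on $[0,1]$ with probability $2\alpha$, and $0$ otherwise. Then
\[
\alpha\ge2\alpha\,\E(1-\Vh/R)_+\ge2\alpha(1-\E\Vh/R),
\]
so $\E\Vh\ge R/2$.

\paragraph{Step 2: Equality.}
Take a single decision, $\Y=\{0,1\}$, $c(z,y)=y$ and $P(1)=\alpha$. Then $R=1$. Following \citet{ramdas2026}, draw an independent uniform variable $U$ on $[0,1]$ and report
\[
\Vh=\frac{U\,(1+N_{\{1\}})}{\alpha(n+1)}.
\]
Integrating over $U$ and applying \eqref{eq:evalue} gives
\[
\PP\{\Q_{n+1}(\{1\})>\Vh\}\le\alpha\,\E\Bigl[\frac{(n+1)\Q_{n+1}(\{1\})}{1+N_{\{1\}}}\Bigr]\le\alpha ,
\]
so the procedure is valid. Under $P$, $\E\Vh=(1+n\alpha)/(2\alpha(n+1))\to1/2$. Together with (ii), this gives $V^\star_\alpha(P)=R/2$.
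\end{proof}

\end{document}
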